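# Near-Optimal Rounding of Sparse Feature Vectors for Ridge Regression with Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing feature values with few bits shortens data loading, but known guarantees either charge every value for the conditioning of the problem or make sparse vectors dense. We show that for ridge regression neither is necessary. Let $X$ hold $n$ feature vectors with $d$ nonzero values each, and let $\Gamma=\log_2\det(I+X^TX/\lambda)$. We give a deterministic one-pass algorithm that leaves the feature indices unchanged and stores the values in
$$nd\log_2\frac1\varepsilon+\frac{d-1}{2}\,\Gamma+O\big(nd+n\log(1+\Gamma/n)\big)$$
bits. For every label vector $y$ and every regularization parameter at least $\lambda$, training on the decoded data increases the ridge objective by at most $\varepsilon^2\|y\|^2$. When $n\ge d\ge2$, $\Gamma\ge5d$ and $\varepsilon\le1/10$, both leading terms are optimal in the worst case among all formats, including their constants. When there are at least as many vectors as features, a variant of the same size decodes each vector in $O(d^3)$ operations from a precomputed table.

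**Keywords:** large scale learning, data compression, sparse data, lower bounds

## 1. Introduction

A large training set is written once and read many times, with different labels, regularization parameters and subsets of features. When reading dominates the running time, one wants the smallest representation that still serves all of these tasks.

Takamatsu and Guestrin (2014) proposed Scaled Rounding for this purpose. It stores a sparse vector as its feature indices, one scale factor, and $b$ bits for each nonzero value. They proved that the resulting increase in the objective, the *compression-induced error*, is $O(2^{-b})$. The hidden factor grows with the range of the features, the number of nonzeros, the distance of the iterates from the optimum, and the inverse of the strong convexity constant. Every value must therefore carry extra bits when features are correlated and regularization is weak.

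For dense data there is a remedy: whiten the vectors before rounding them. Whitening, however, replaces the $d$ nonzero values of a sparse vector by $p$ values, where $p$ is the number of features. It fails in the high-dimensional sparse setting for which coarse vectors were proposed.

We determine how many bits a sparse data set needs when ridge regression must be preserved for all labels. Our method, *Budgeted Rounding*, rounds each vector on a lattice within its own set of indices. The lattice is derived from a budget matrix, which records how much signal has been stored and how much rounding noise has been allowed in each direction. The decoder can maintain this matrix itself, so the lattices take no space.

The paper makes the following contributions. All sizes count the values only, since the indices are stored losslessly as before.

- We give a deterministic one-pass algorithm that preserves the predictions of every linear model $w$ up to $\varepsilon(\|Xw\|^2+\lambda\|w\|^2)^{1/2}$. It uses $\log(1/\varepsilon)+O(1)$ bits per nonzero value, plus an additive cost governed by $\Gamma$. (See Sections 3 and 4.1)
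- For losses that are smooth and strongly convex in the prediction, the compression-induced error is $O(4^{-b})$ times the objective at zero. The constant does not depend on the data. Lipschitz losses satisfy a weaker bound. (See Section 4.2)
- For ridge regression with $n\ge d\ge2$, $\Gamma\ge5d$ and $\varepsilon\le1/10$, we prove a worst-case lower bound for all formats that matches both leading terms. We also show that formats with fixed codebooks and one scale per vector cannot attain this size. (See Sections 4.3 and 4.4)
- For $n\ge p$ we show how to decode each vector separately. We also give a non-constructive version for $\ell_q$ regression with $1\le q\le2$, and prove that the hinge loss admits no analogue of the ridge guarantee. (See Section 5)

## 2. Related Work

Zhang et al. (2017) use unbiased stochastic rounding and correct the gradient of the squared loss with two independent roundings. Hill and Slawski (2026) study linear regression from one-bit data. In entrywise schemes, including Scaled Rounding, the noise is set by the range of the values. It can then be much larger than the variation of the data in a weak direction. Our guarantee is relative in every direction and holds for all labels at once. It concerns linear models, whereas the analysis of Takamatsu and Guestrin (2014) allows general smooth, strongly convex losses.

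The closest technique is the encoding of subspace embeddings by Cohen-Addad et al. (2025); see also Wang et al. (2026). They store a constant-factor embedding, compute a preconditioner from it, and round each preconditioned row. This already separates the cost of conditioning from the cost of accuracy. The preconditioned rows are dense, and each coordinate is rounded to a precision finer than $\varepsilon$ by a factor polynomial in the dimension. A row thus takes order $p\log(p/\varepsilon)$ bits, compared with our $d\log(1/\varepsilon)+O(d)$. To our knowledge, neither a sparsity-preserving bound of this kind nor the matching two-term lower bound was known.

Several of our tools are borrowed. Adapting a transform to previously decoded vectors is backward-adaptive transform coding (Goyal et al. (2000)). Bounding online leverage scores by a log-determinant is standard (Abbasi-Yadkori et al. (2011); Cohen et al. (2016)). Keeping a slack matrix positive definite follows the barrier method of Batson et al. (2012). The optimality condition in Section 5.1 is the equation for Gaussian extremizers of the Brascamp–Lieb inequality (Bennett et al. (2008)). The new step is to subtract the allowed noise from the matrix that defines the leverage scores. This coordinates the rounding of vectors whose index sets overlap arbitrarily.

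## 3. Budgeted Rounding for Feature Vector Compression

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^T$. The vector $x_i$ vanishes outside an index set $S_i$, which the decoder knows. We write $d_i=|S_i|$, assume $1\le d_i\le d$, and put $N=\sum_id_i$. Unless marked otherwise, norms are Euclidean norms or operator norms. Logarithms written $\log$ have base two.

Fix a positive definite matrix $G_0$ known to the decoder. Usually $G_0=\lambda I$. Define
$$G=G_0+X^TX,\qquad \|w\|_G^2=w^TGw,\qquad \Gamma=\log\frac{\det G}{\det G_0}.$$

**Definition 1** *A matrix $\hat X$ with the same index sets as $X$ is an $\varepsilon$-copy of $X$ if*
$$\|(\hat X-X)w\|\le\varepsilon\|w\|_G\quad\text{for all }w\in\mathbb R^p.$$

An $\varepsilon$-copy remains one when $G_0$ is increased. With $\hat G=G_0+\hat X^T\hat X$, the triangle inequality gives
$$(1-\varepsilon)\|w\|_G\le\|w\|_{\hat G}\le(1+\varepsilon)\|w\|_G.\tag{1}$$

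The difficulty is that a frequent feature collects noise from many vectors, each rounded within a different index set. Algorithm 2 controls this with two matrices. The *budget* $A$ is known to both the encoder and the decoder, and determines the shape of each lattice. The *slack* $B$ is known only to the encoder and tracks the errors actually made. When they accumulate in some direction, Algorithm 1 refines the lattice by a factor $2^r$.

---

**Algorithm 1** Rounding of one vector

**Input**
A $p\times k$ matrix $V$ of rank $k\le d$, and a vector $x$ in its range
A matrix $B\succ0$ and an integer $b\ge1$

**Compression**

1. $B'\leftarrow B+VV^T$, $\;Q\leftarrow V^TB'^{-1}V$, $\;h\leftarrow\operatorname{tr}Q$. Let $r\ge0$ be the least integer with $4^{-r}h\le k/d$.
2. Solve $x=2^{-b-r}Va$ for $a\in\mathbb R^k$. Let $a_j$ have the largest magnitude, and let $t\ge0$ be the least integer with $|a_j|<2^{b+t+1}$. Put $\theta=1$ if $t=0$, and $\theta=2^t\lfloor2^{-t}|a_j|\rfloor/|a_j|$ otherwise.
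3. Round each non-integer coordinate of $\theta a$ up or down to get $u\in\mathbb Z^k$ with $(u-\theta a)^TQ(u-\theta a)\le h/4$.
4. $\hat x\leftarrow2^{-b-r}Vu$, $\;g\leftarrow2^b(\hat x-\theta x)$, $\;B^+\leftarrow B'-gg^T$.

Write the record $(r,u)$ and return $\hat x$ and $B^+$

---

**Algorithm 2** Budgeted Rounding

**Input of Compression**
The vectors $x_1,\dots,x_n$, the matrix $G_0$, and the integers $b$ and $d$

**Compression**
$A_0\leftarrow G_0$, $\;B_0\leftarrow G_0$
**for** $i=1$ to $n$ **do**

1. By a fixed rule, choose a $p\times d_i$ matrix $V_i$ whose rows outside $S_i$ are zero and which satisfies
$$\frac{1}{4d}I\preceq V_i^TA_{i-1}^{-1}V_i\preceq\frac1{2d}I.\tag{2}$$
2. Run Algorithm 1 on $V_i$, $x_i$ and $B_{i-1}$ to get $\hat x_i$ and $B^+$.
3. $A_i\leftarrow A_{i-1}-V_iV_i^T+\frac12\hat x_i\hat x_i^T$, $\;B_i\leftarrow B^++\frac12\hat x_i\hat x_i^T$.

**end for**

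**Decompression**
For each $i$, compute $V_i$, return $\hat x_i=2^{-b-r_i}V_iu_i$, and update $A_i$ as above

---

Step 3 of Algorithm 1 is always possible. Independent unbiased rounding gives the quadratic form an expectation of at most $h/4$, and the method of conditional expectations finds such a $u$ deterministically. A suitable $V_i$ is a multiple of the inverse Cholesky factor of the $S_i\times S_i$ block of $A_{i-1}^{-1}$.

A record is laid out as follows. Let $s\ge0$ be the least integer with $\|u\|\le2^{b+s}\sqrt k$. We write $r,s,t,j$ in the Elias gamma code, which takes $O(\log(2+m))$ bits for an integer $m$. We write the integer $u_j/2^t$ in $b+3$ bits. Every other coordinate $u_l$ is written in a Rice code: its sign, the lowest $b+s$ bits of $|u_l|$, and $\lfloor|u_l|/2^{b+s}\rfloor$ in unary. The largest coordinate is thus a floating-point number, and it plays the role of the scale factor in Scaled Rounding.

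With low-rank updates of $A^{-1}$ and $B^{-1}$, each vector takes $O(p^2d)$ arithmetic operations. For rational input the bit complexity is also polynomial. Indeed, the proof of Lemma 3 gives $2^{-i}G_0\preceq A_i\preceq2G$, so the gap in Eq.(2) allows $V_i$ to have dyadic entries of polynomial length.

## 4. Theoretical Analysis on Loss Minimization

We first bound the accuracy and size of the output and derive the compression-induced error. We then show that the size is optimal and compare the method with its alternatives.

### 4.1. Accuracy and Size Bound

**Lemma 2** *In Algorithm 1 we have $1-2^{-b}<\theta\le1$, $\;kr\le dh$, $\;g^TB'^{-1}g\le k/(4d)$, $\;B^+\succ0$, and*
$$\ln\det B^+-\ln\det B\ge h-\frac{k}{3d}.$$
*The record has at most $k(b+3)+(k-1)s+O(\log(2+k+r+s))$ bits.*

The proofs of all lemmas are in the Appendix. For Algorithm 2, define
$$T_i=G_0+\frac12\sum_{l\le i}\hat x_l\hat x_l^T,\qquad W_i=\sum_{l\le i}V_lV_l^T,\qquad H_i=\sum_{l\le i}g_lg_l^T.$$
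These are the stored signal, the allowed noise and the actual noise. They satisfy $A_i=T_i-W_i$ and $B_i=T_i+W_i-H_i$.

**Lemma 3** *All $A_i$ and $B_i$ are positive definite. Moreover, $T_n\preceq G+H_n/4$ and $H_n\preceq T_n+W_n\preceq4G$.*

The next lemma shows that refinement costs at most one bit per value on average. It also shows that few vectors can be long relative to the budget.

**Lemma 4** *Let $\ell_i=\frac12\hat x_i^TA_{i-1}^{-1}\hat x_i$. Then*
$$\sum_id_ir_i\le N\qquad\text{and}\qquad\sum_i\log(1+\ell_i)\le\Gamma+\frac{2N}{d}.$$

Our main theorem makes no assumption on the values, the overlaps of the index sets, or the order of the vectors.

**Theorem 5** *For every $X$, every $G_0\succ0$ and every integer $b\ge1$, Budgeted Rounding produces a $3\cdot2^{-b}$-copy of $X$. The number of bits it writes is at most*
$$(b+8)N+\frac{d-1}{2}\,\Gamma+O\!\left(n\log\Big(2+\frac{N+d\Gamma}{n}\Big)\right).$$
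*If all $d_i=d$, the last term is $O(nd+n\log(1+\Gamma/n))$.*

**Proof** We have $\hat x_i-x_i=(\theta_i-1)x_i+2^{-b}g_i$. By Lemmas 2 and 3,
$$\|(\hat X-X)w\|\le2^{-b}\|Xw\|+2^{-b}\sqrt{w^TH_nw}\le3\cdot2^{-b}\|w\|_G.$$

For the size, Eq.(2) gives $\ell_i\ge4^{-b-r_i}\|u_i\|^2/(8d)$. If $s_i\ge1$, its minimality gives $\|u_i\|^2>4^{b+s_i-1}d_i$, and hence $4^{s_i-r_i}<32d\ell_i/d_i$. In all cases, therefore,
$$s_i\le r_i+\frac52+\frac12\log\Big(1+\frac d{d_i}\ell_i\Big)\le r_i+\frac52+\frac{d}{2d_i}\log(1+\ell_i),\tag{3}$$
where the second step is Bernoulli's inequality. Since $(d_i-1)d/d_i\le d-1$, Lemma 4 yields
$$\sum_i(d_i-1)s_i\le N+\frac52N+\frac{d-1}2\Big(\Gamma+\frac{2N}d\Big)\le\frac92N+\frac{d-1}2\Gamma.$$
Eq.(3) and Lemma 4 also give $\sum_i(d_i+r_i+s_i)=O(N+d\Gamma)$. We now sum the record lengths of Lemma 2 and apply Jensen's inequality to their logarithmic terms. ■

In two common situations the term in $\Gamma$ is absorbed into $O(1)$ bits per value. The proof is in the Appendix.

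**Corollary 6** *Suppose all $d_i=d$.*

1. *If $\|x_i\|\le1$ for all $i$ and $G_0=\lambda I$ with $\lambda\ge1$, the size is $(b+O(1))nd$ bits.*
2. *If $X$ has rank $p$, we can keep $p$ of the vectors unchanged and store the others in $(b+O(1))nd$ bits, so that $\|(\hat X-X)w\|\le3\cdot2^{-b}\|Xw\|$ for all $w$.*

The second statement needs no regularization and holds however ill-conditioned $X$ is.

### 4.2. Compression-Induced Error Bound

We consider objectives of the form
$$F(w;X)=\sum_{i=1}^n\phi_i(x_i^Tw)+\rho(w).$$
The labels are part of the losses $\phi_i$, and they may be chosen after the compression.

**Assumptions 7** *There are constants $0<c\le L$ such that:*

1. *each $\phi_i$ is nonnegative and $c$-strongly convex, and $\phi_i'$ is $L$-Lipschitz;*
2. *$\rho$ takes values in $[0,\infty]$, $\rho(0)$ is finite, and $\rho(w)-\frac c2w^TG_0w$ is closed and convex.*

The ratio $L/c$ describes a function of one variable and does not involve the data. For the squared loss it equals one. With this loss and $G_0=\lambda I$, the assumptions cover every ridge parameter at least $\lambda$, the elastic net, and restriction to any subset of the features.

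**Theorem 8** *Let $\hat X$ be an $\varepsilon$-copy of $X$ with $\varepsilon\le1/2$.*

1. *Under Assumptions 7, the minimizers $w^*$ of $F(\cdot;X)$ and $\hat w$ of $F(\cdot;\hat X)$ satisfy*
$$F(\hat w;X)-F(w^*;X)\le144\,(L/c)^2\,\varepsilon^2\,F(0;X).$$
2. *Suppose instead that each $\phi_i$ is $L$-Lipschitz and $\rho$ is arbitrary. If $\tilde w$ minimizes $F(w;\hat X)+2\varepsilon L\sqrt n\|w\|_{\hat G}$, then for all $w$,*
$$F(\tilde w;X)\le F(w;X)+4\varepsilon L\sqrt n\,\|w\|_G.$$

**Proof** For the first part, put $\beta=\sqrt{2F(0;X)/c}$. The two objectives are nonnegative and agree at zero. They are $c$-strongly convex in $\|\cdot\|_G$ and $\|\cdot\|_{\hat G}$ respectively, so $\|w^*\|_G\le\beta$ and $\|\hat w\|_{\hat G}\le\beta$. By Eq.(1), every $w$ on the segment from $w^*$ to $\hat w$ has $\|w\|_G\le2\beta$.

Write $\phi'(z)$ for the vector with entries $\phi_i'(z_i)$. Nonnegativity and smoothness give $\phi_i'(0)^2\le2L\phi_i(0)$. Hence $\|\phi'(0)\|\le L\beta$, and $\|\phi'(Xw)\|\le3L\beta$ on the segment. Let $D(w)=\sum_i[\phi_i(x_i^Tw)-\phi_i(\hat x_i^Tw)]$ and $v=\hat w-w^*$. On the segment,
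$$\nabla D(w)^Tv=\big(\phi'(Xw)-\phi'(\hat Xw)\big)^T\hat Xv+\phi'(Xw)^T(X-\hat X)v\le6\varepsilon L\beta\|v\|_G.$$
Let $\Delta=F(\hat w;X)-F(w^*;X)$. The optimality of $\hat w$ gives $\Delta\le D(\hat w)-D(w^*)\le6\varepsilon L\beta\|v\|_G$. Strong convexity gives $\|v\|_G\le\sqrt{2\Delta/c}$. Together they yield $\Delta\le72\varepsilon^2L^2\beta^2/c$, as claimed.

For the second part, the two objectives differ by at most $\varepsilon L\sqrt n\|w\|_G$ at every $w$. By Eq.(1), the added penalty is between one and three times this quantity. The penalized objective therefore lies between $F(w;X)$ and $F(w;X)+4\varepsilon L\sqrt n\|w\|_G$. ■

The second part applies to the logistic and hinge losses. After division by $n$, its error depends on the root mean square prediction of $w$ and on $\lambda\|w\|^2/n$, but not on the conditioning of $X$.

### 4.3. Lower Bound

Let $G_0=\lambda I$. Call a bit string an *$\varepsilon$-summary* of $X$ if a fixed decoder, given the string, the index sets and any $y\in\mathbb R^n$, returns a vector whose objective $\|Xw-y\|^2+\lambda\|w\|^2$ is within $\varepsilon^2\|y\|^2$ of the minimum. The decoder may take unlimited time and need not reconstruct a data set. By Theorems 5 and 8, Budgeted Rounding with $b=\lceil\log(36/\varepsilon)\rceil$ produces an $\varepsilon$-summary.

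The next lemma shows that, when the data dominate the regularizer, any summary must determine a copy.

**Lemma 9** *Let $\lambda=1$ and $\varepsilon\le1/10$. Suppose $X$ and $X'$ have the same $\varepsilon$-summary, and their matrices $G$ and $G'$ are both at least $5I$. Then for all $w$,*
$$\|w\|_{G'}\le\tfrac32\|w\|_G\qquad\text{and}\qquad\|(X'-X)w\|\le11\varepsilon\|w\|_{G'}.$$

**Theorem 10** *Let $\min(n,p)\ge d\ge2$, $\gamma\ge5d$ and $\varepsilon\le1/10$. Suppose a format gives an $\varepsilon$-summary of every data set with $d_i=d$ and $\Gamma\le\gamma$. Then on some such data set the number of bits it uses is at least*
$$nd\log\frac1\varepsilon+\frac{d-1}2\,\gamma-10nd.$$
*Hence the worst-case size of Budgeted Rounding on this class is within $O(nd+n\log(1+\gamma/n))$ bits of optimal.*

**Proof** By rescaling, take $\lambda=1$. We give all vectors the same index set. Setting the unused weights to zero only improves an answer, so we may take $p=d$. Define $M\ge1$ by $2\log M=\gamma-d\log17$.

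We use the fact that the unit ball of an $m$-dimensional normed space contains at least $\delta^{-m}$ points at pairwise distance at least $\delta$. Choose $(M/8)^{d-1}$ or more points $a$ in the unit ball of $\mathbb R^{d-1}$ with separation $8/M$. Let $\mathcal V$ be the set of unit vectors in the directions $(1,a)$. The sine of the angle between two of them is at least $\|a-a'\|/2\ge4/M$.

Next, fix an $n\times d$ matrix $U_0$ with orthonormal columns. In the operator-norm ball of radius one around $3U_0$, choose a set $\mathcal U$ of $(50\varepsilon)^{-nd}$ or more matrices with separation $50\varepsilon$. Their singular values lie in $[2,4]$.

For $U\in\mathcal U$ and $v\in\mathcal V$, put
$$X=UR_v,\qquad R_v=I+(M-1)vv^T.$$
Then $G\succeq5I$ and $4R_v^2\preceq G\preceq17R_v^2$. In particular, $\Gamma\le\gamma$.

Suppose $(U,v)$ and $(U',v')$ have the same summary. If $v\ne v'$, there is a unit vector $w\perp v$ with $w^Tv'\ge4/M$. Then $\|w\|_G\le\sqrt{17}$ and $\|w\|_{G'}\ge8$, which contradicts Lemma 9. So $v=v'$. The lemma now gives $\|U-U'\|\le11\sqrt{17}\,\varepsilon<50\varepsilon$, and hence $U=U'$.

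All these data sets therefore have distinct summaries. One of the summaries has length at least
$$\log(|\mathcal U||\mathcal V|)-1\ge nd\log\frac1{50\varepsilon}+(d-1)\Big(\frac\gamma2-\frac d2\log17-3\Big)-1.$$
Since $n\ge d\ge2$, this is at least the stated bound. ■

The hard data sets are dense and $d$-dimensional. Together with Theorem 5, this shows that spreading the values over any number of features, with any pattern of overlaps, does not increase the two leading terms.

### 4.4. Comparison with Scaled Rounding and Subsampling

The extra bits in the bound for Scaled Rounding cannot all be removed by a better analysis or a better fixed grid. The proof of the next statement is in the Appendix.

**Proposition 11** *Let $n\ge d\ge2$, $G_0=I$ and $\varepsilon\le1/6$. Consider a format in which each $\hat x_i$ is a real multiple of one of $2^m$ vectors, which may depend on $i$ but not on the data. If it gives an $\varepsilon$-copy of every data set of $n$ unit vectors in $\mathbb R^d$, then*
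$$m\ge(d-1)\Big(\log\frac1\varepsilon+\frac12\log\frac nd-2\Big)-1.$$

Such formats need more bits per value as the data set grows. On the same data sets, Budgeted Rounding needs $\log(1/\varepsilon)+O(1)$ by Corollary 6.

Subsampling does little for this guarantee. If the vectors in a set $J$ are dropped, that is, decoded as zero, Definition 1 forces $\sum_{i\in J}x_ix_i^T\preceq\varepsilon^2G$. The reason is that a later task may depend on exactly those vectors. Subsampling remains useful when the labels are fixed in advance, and Theorem 5 can then be applied to the reweighted sample.

## 5. Extensions

The proofs for this section are in the Appendix.

### 5.1. Decompression of Single Vectors

Algorithm 2 decodes the vectors in order and updates a $p\times p$ matrix after each one. This is too slow to repeat in every epoch. We can instead derive all the lattices from one matrix $\Lambda$. Let $\Lambda_S$ denote its $S\times S$ block, and let $K$ be a constant-factor approximation of $G$. We choose $\Lambda$ so that
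$$\sum_i(\Lambda_{S_i})^{-1}+\Lambda^{-1}=K,\tag{4}$$
where each inverse in the sum is padded with zeros. This equation divides the whole noise budget among the index sets at once.

**Theorem 12** *Suppose all $d_i=d$ and $n\ge p$. A $3\cdot2^{-b}$-copy of $X$ can be stored as a header of $\frac{d-1}2\Gamma+O(nd+n\log(1+\Gamma/n))$ bits and $n$ records of total length $(b+O(1))nd$. The header and the index sets determine a $p\times p$ table. Given the table, each vector is decoded from its own record and index set in $O(d^3)$ arithmetic operations. Compression and construction of the table take polynomially many arithmetic operations.*

*With shared randomness and success probability at least $1-1/n$, the table can be reduced to $O(p(d+\log n))$ numbers. Decoding then takes $O(d^2(d+\log n))$ operations per vector.*

The header is read only once. Every epoch then loads $b+O(1)$ bits per value, whatever the conditioning.

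### 5.2. Other Loss Functions

For least absolute deviations and related losses, the natural error measure is an $\ell_q$ norm. The same leading rate is possible, although our proof does not give an efficient algorithm.

**Theorem 13** *Fix $q\in[1,2]$, and let $X$ have rank $p$ and $\varepsilon\le1/2$. From $p$ unchanged vectors of $X$ and $N\log(1/\varepsilon)+O_q(N+pd\log^3(2n))$ further bits, one can decode a matrix $\hat X$ with the same index sets such that*
$$\|(\hat X-X)w\|_q\le\varepsilon\|Xw\|_q\quad\text{for all }w.$$

The hinge loss behaves differently, because it does not penalize large correct predictions. The next result shows that the term $\sqrt n\|w\|_G$ in the second part of Theorem 8 cannot be replaced by the objective at zero, for any format of comparable size.

**Proposition 14** *Let $p=d=2$, let $n\ge8$ be a multiple of four, and let $\lambda\le1/(72n^4)$. Suppose that for every $X$ with entries in $[0,1]$ and every $y\in\{\pm1\}^n$, a format lets the decoder minimize $\sum_i\max(0,1-y_ix_i^Tw)+\lambda\|w\|^2$ to within $n/8$. Then on some $X$ the number of bits it uses is at least*
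$$\frac n8\log\frac1{72n^4\lambda}-1.$$

Here $\Gamma=O(\log(n/\lambda))$. As $\lambda\to0$, ridge regression on these data needs $O(\log(1/\lambda))$ extra bits in total, while the hinge loss needs that order for every vector.

## 6. Conclusions

We determined the two leading terms of the worst-case space needed to store the values of a sparse data set for ridge regression with arbitrary labels. Accuracy costs $\log(1/\varepsilon)$ bits per value, and conditioning adds $(d-1)\Gamma/2$ bits to the whole data set. A deterministic one-pass algorithm attains both terms. The results are theoretical, and we have not measured loading times. Even the decoder of Theorem 12 is slower than the $O(d)$ decoder of Scaled Rounding. It remains open whether the optimal size allows decoding in time nearly linear in $d$, and whether Theorem 13 can be made efficient.

## Appendix

**Proof of Lemma 2** If $t\ge1$, then $|a_j|\ge2^{b+t}$, which gives the bounds on $\theta$. If $r\ge1$, its minimality gives $r\le4^{r-1}<dh/k$.

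Since $g=2^{-r}V(u-\theta a)$, we have $g^TB'^{-1}g\le4^{-r}h/4\le k/(4d)\le1/4$. Hence $B^+\succ0$. The matrix determinant lemma gives
$$\frac{\det B^+}{\det B}=\frac{1-g^TB'^{-1}g}{\det(I-Q)}.$$
The determinant bound follows from $-\ln\det(I-Q)\ge h$ and from $\ln(1-z)\ge-4z/3$ on $[0,1/4]$.

If $t\ge1$, then $\theta a_j$ is an integer multiple of $2^t$, and Step 3 leaves it unchanged. In all cases $u_j/2^t$ is an integer of magnitude at most $2^{b+1}$, so $b+3$ bits suffice. Every other coordinate takes $b+s+2+\lfloor|u_l|/2^{b+s}\rfloor$ bits. The floors sum to at most $\sqrt k\|u\|/2^{b+s}\le k$. Finally, if $t\ge1$ then $2^{b+t}\le|u_j|\le2^{b+s}\sqrt k$, so $t\le s+\log k$. Adding these lengths proves the claim. ■

**Proof of Lemma 3** Eq.(2) implies $V_iV_i^T\preceq A_{i-1}/2$, so $A_i\succeq A_{i-1}/2\succ0$ by induction. Lemma 2 gives $B_i\succ0$. Therefore $W_n\preceq T_n$ and $H_n\preceq T_n+W_n\preceq2T_n$.

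From $\hat x_i=\theta_ix_i+2^{-b}g_i$ and $b\ge1$, we get $\frac12\hat x_i\hat x_i^T\preceq x_ix_i^T+\frac14g_ig_i^T$. Summing over $i$,
$$T_n\preceq G+H_n/4\preceq G+T_n/2.$$
Thus $T_n\preceq2G$ and $T_n+W_n\preceq4G$. ■

**Proof of Lemma 4** Put $C_i=T_i+W_i$ and $\Phi_i=\ln\det C_i-\ln\det B_i$. Then $\Phi_0=0$, and $\Phi_n\ge0$ because $B_n\preceq C_n$. Step $i$ makes three changes.

- Adding $V_iV_i^T$ to $C_{i-1}$ raises its log-determinant by at most $\operatorname{tr}(V_i^TC_{i-1}^{-1}V_i)\le d_i/(2d)$, since $C_{i-1}\succeq A_{i-1}$.
- Replacing $B_{i-1}$ by $B^+$ raises its log-determinant by at least $h_i-d_i/(3d)$.
- Adding $\frac12\hat x_i\hat x_i^T$ to a matrix $Z\succ0$ multiplies its determinant by $1+\frac12\hat x_i^TZ^{-1}\hat x_i$. Since $B^+\preceq C_{i-1}+V_iV_i^T$, adding it to both matrices does not increase $\Phi$.

Hence $0\le\Phi_n\le\sum_i(5d_i/(6d)-h_i)$. By Lemma 2, $\sum_id_ir_i\le d\sum_ih_i\le N$.

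For the second claim, subtracting $V_iV_i^T$ multiplies $\det A_{i-1}$ by at least $(1-\frac1{2d})^{d_i}\ge2^{-d_i/d}$. Adding $\frac12\hat x_i\hat x_i^T$ then multiplies it by at least $1+\ell_i$. Therefore
$$\sum_i\log(1+\ell_i)\le\log\frac{\det A_n}{\det G_0}+\frac Nd.$$
By Lemma 3, $A_n\preceq G+H_n/4$, so
$$\ln\det A_n\le\ln\det G+\frac14\sum_ig_i^TG^{-1}g_i.$$
In every step $B'\preceq T_n+W_n\preceq4G$. Lemma 2 thus gives $g_i^TG^{-1}g_i\le d_i/d$. It follows that $\log\det A_n\le\log\det G+N/d$. ■

**Proof of Corollary 6** For the first part, Hadamard's inequality gives $\Gamma=\log\det(I+XX^T/\lambda)\le n$.

For the second part, work in coordinates where $X^TX=I$. Choose $p$ rows greedily, each time taking the row farthest from the span of those already chosen. After $j$ choices, the squared distances of all rows from this span sum to $p-j$, so the largest is at least $(p-j)/n$. In the original coordinates, the chosen rows $X_J$ therefore satisfy
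$$\det(X_J^TX_J)\ge\frac{p!}{n^p}\det(X^TX).\tag{5}$$
Keep these rows, and apply Theorem 5 to the others with $G_0=X_J^TX_J$. Then $G=X^TX$ and $\Gamma\le\log(n^p/p!)\le n\log e$. ■

**Proof of Lemma 9** The ridge solution is $Py$ with $P=G^{-1}X^T$, and the excess objective of $w$ is $\|w-Py\|_G^2$. Define $P'$ likewise. The common answer $\hat w(y)$ satisfies
$$\|\hat w(y)-Py\|_G\le\varepsilon\|y\|,\qquad\|\hat w(y)-P'y\|_{G'}\le\varepsilon\|y\|.\tag{6}$$
The eigenvalues of $G^{1/2}PP^TG^{1/2}=I-G^{-1}$ lie in $[4/5,1]$. Hence $\|G^{1/2}P\|\le1$, and every $w$ equals $Py$ for some $y$ with $\|y\|\le1.12\|w\|_G$. The same holds for $P'$ and $G'$.

Let $\kappa=\max_{w\ne0}\|w\|_{G'}/\|w\|_G$. For $w=Py$ as above,
$$\|w\|_{G'}\le\|P'y\|_{G'}+\|\hat w(y)-P'y\|_{G'}+\kappa\|w-\hat w(y)\|_G\le(1+\varepsilon+\kappa\varepsilon)\|y\|.$$
Thus $\kappa\le1.12(1.1+0.1\kappa)$, which gives $\kappa\le3/2$. This proves the first claim, and by symmetry also its reverse. Eq.(6) now shows that $G^{1/2}(P'-P)$ and $G'^{1/2}(P'-P)$ both have norm at most $2.5\varepsilon$.

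Put $D=G'^{1/2}(G'^{-1}-G^{-1})G^{1/2}$. Since $PP^T=G^{-1}-G^{-2}$,
$$G'^{1/2}(P'P'^T-PP^T)G^{1/2}=D-G'^{-1}D-DG^{-1}.$$
The right side has norm at least $\frac35\|D\|$. The left side has norm at most $5\varepsilon$, because $P'P'^T-PP^T=P'(P'-P)^T+(P'-P)P^T$. So $\|D\|\le25\varepsilon/3$. Finally,
$$G'^{-1/2}(X'-X)^T=G'^{1/2}(P'-P)-DG^{1/2}P,$$
and this matrix has norm at most $2.5\varepsilon+25\varepsilon/3<11\varepsilon$. ■

**Proof of Proposition 11** Let every $x_i$ equal the same unit vector $v$, and let $\hat x_i^\perp$ be the component of $\hat x_i$ orthogonal to $v$. Applying Definition 1 to $v$ and to an orthonormal basis of $v^\perp$ gives
$$\sum_i(\hat x_i^Tv-1)^2\le2n\varepsilon^2,\qquad\sum_i\|\hat x_i^\perp\|^2\le d\varepsilon^2.$$
By Markov's inequality, at least half of the vectors satisfy both $\hat x_i^Tv\ge1/2$ and $\|\hat x_i^\perp\|\le2\varepsilon\sqrt{d/n}$. For each of these, the sine of the angle to $v$ is at most $\tau=4\varepsilon\sqrt{d/n}$.

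Now draw $v$ uniformly from the sphere. The squared sine of its angle to a fixed line has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. The sine is therefore at most $\tau$ with probability at most $\tau^{d-1}$. A union bound and averaging over $i$ give $2^m\tau^{d-1}\ge1/2$. ■

**Proof of Theorem 12** The header is the output of Algorithm 2 with $b=3$. Let $\tilde X$ be the copy it describes, and put $K=\frac12(G_0+\tilde X^T\tilde X)$. Eq.(1) gives $G/6\preceq K\preceq G$.

Consider the strictly concave function
$$f(\Lambda)=\sum_i\ln\det\Lambda_{S_i}+\ln\det\Lambda-\operatorname{tr}(K\Lambda),\qquad\Lambda\succ0.$$
It tends to $-\infty$ at the boundary and at infinity, so it has a maximizer $\Lambda$. The optimality condition is Eq.(4). Multiplying that equation by $\Lambda$ and taking the trace gives $\operatorname{tr}(K\Lambda)=N+p$. In particular, $\Lambda\preceq(N+p)K^{-1}$, so $f(\Lambda)-f(K^{-1})\le(N+p)\ln(N+p)$.

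The function $-f$ is self-concordant, and we use two facts about such functions (Nesterov (2004), Section 4.1). While the Newton decrement exceeds $1/4$, a damped Newton step improves the value by an absolute constant. Once the decrement is at most $1/4$, the optimum is within distance $1/3$ in the local Hessian norm.

Starting from $K^{-1}$, we therefore reach such a point $\Lambda'$ in polynomially many steps. Its local norm dominates $\|\Lambda'^{-1/2}(\cdot)\Lambda'^{-1/2}\|_F$, so $\frac23\Lambda'\preceq\Lambda\preceq\frac43\Lambda'$. The table is $\tilde\Lambda=\frac43\Lambda'$. It gives matrices $M_i=\tilde\Lambda_{S_i}$ satisfying
$$\Lambda_{S_i}\preceq M_i\preceq6\Lambda_{S_i}.\tag{7}$$
Let $V_i$ be the inverse Cholesky factor of $M_i$ padded with zeros, so that $V_iV_i^T$ is the padded $M_i^{-1}$. It takes $O(d^3)$ operations to compute. Write $x_i=V_iz_i$. Eqs.(4) and (7) give
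$$W_n\preceq K\preceq G,\qquad\sum_i\|z_i\|^2\le6\operatorname{tr}(G\Lambda)\le36(N+p).$$

We run Algorithm 1 on the vectors in turn, starting from $B=G$ and passing each $B^+$ to the next call. The final matrix $G+W_n-H_n$ is positive definite and at most $2G$. Hence $H_n\preceq2G$, and the output is a $3\cdot2^{-b}$-copy as in Theorem 5. Summing the determinant bound of Lemma 2 gives $\sum_ih_i\le p\ln2+n/3$. Since $n\ge p$ and $r_i\le h_i$, we get $\sum_ir_i=O(n)$.

Finally, $\|u_i\|\le2^{b+r_i}\|z_i\|+\sqrt d$, so
$$s_i\le r_i+1+\log\big(1+\|z_i\|/\sqrt d\big)\le r_i+2+\|z_i\|^2/d.$$
Thus $\sum_is_i=O(n)$, and the records have total length $(b+O(1))nd$.

For the smaller table, let $\Pi$ be a shared $m\times p$ matrix with independent $\mathcal N(0,1/m)$ entries. With $m=O(d+\log n)$, it preserves all squared norms in a fixed $d$-dimensional subspace within a factor $1\pm\frac12$, except with probability $n^{-2}$ (Woodruff (2014)). Apply this to the images under $\tilde\Lambda^{1/2}$ of the $n$ coordinate subspaces. We keep only $Z=\sqrt2\,\Pi\tilde\Lambda^{1/2}$ and take $M_i=(Z^TZ)_{S_i}$, which costs $O(md^2)$ operations. Since $\Lambda\preceq\tilde\Lambda\preceq2\Lambda$, Eq.(7) holds for all $i$ with probability at least $1-1/n$. ■

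**Proof of Theorem 13** Keep the rows $X_J$ of Eq.(5), and put $G_0=X_J^TX_J$. We use Lewis weight sampling (Cohen and Peng (2015), building on work of Talagrand). It gives a matrix $Y$ of $m=O_q(p\log^2(2p))$ distinct rescaled rows of $X$ such that
$$\tfrac12\|Xw\|_q\le\|Yw\|_q\le\|Xw\|_q\quad\text{for all }w.$$
Recall that $\|z\|\le\|z\|_q\le\sqrt n\|z\|$ for vectors with at most $n$ entries. The matrix $G_Y=G_0+Y^TY$ therefore satisfies $\|w\|_{G_Y}\le\sqrt2\|Xw\|_q$ and $G_Y\preceq(n+1)X^TX$. By Eq.(5), $\log(\det G_Y/\det G_0)=O(p\log(2n))$.

Record which rows were chosen, and apply Theorem 5 to $Y$ with $b=\lceil\log(12\sqrt{2n})\rceil$. This takes $O_q(pd\log^3(2n))$ bits and gives $\|(\hat Y-Y)w\|_q\le\frac14\|Xw\|_q$. The decoder thus knows a norm $\nu(w)=\|\hat Yw\|_q$ with
$$\tfrac14\|Xw\|_q\le\nu(w)\le\tfrac54\|Xw\|_q.$$

The matrices with the given index sets form an $N$-dimensional space. Give it the norm $Z\mapsto\max_{w\ne0}\|Zw\|_q/\nu(w)$. The matrix $X$ lies in the ball of radius four. By the volume bound, this ball has a $(4\varepsilon/5)$-net with at most $(1+10/\varepsilon)^N$ points. Fix one such net for each $\nu$, and store the index of the point $\hat X$ nearest to $X$. ■

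**Proof of Proposition 14** Put $\tau=\sqrt{8\lambda}\le1/(3n^2)$. For $j=1,\dots,n/4$, choose $z_j$ from a grid of spacing $3n\tau$ in the interval $[\frac12+\frac{2j-2}n,\frac12+\frac{2j-1}n]$. Each grid has at least $1/(3n^2\tau)$ points. The data set consists of $n/2$ copies of $(\tau,0)$, and the two vectors $(1,z_j-\tau)$ and $(1,z_j+\tau)$ for every $j$.

In task $j$, a vector $(1,z)$ has label $-1$ if $z>z_j$, and all other vectors have label $+1$. These labels do not depend on which grid points were chosen. The weights $\frac2\tau(z_j,-1)$ have zero hinge loss and penalty at most one. The decoder's answer $\hat w$ therefore has objective at most $1+n/8\le n/4$.

The copies of $(\tau,0)$ force $\hat w_1\ge1/(2\tau)$. Put $\alpha=-\hat w_2/\hat w_1$ and $\eta=n\tau/2\le1/4$. Both vectors of pair $j$ have loss at most $n/4$, so
$$\alpha(z_j-\tau)\le1+\eta,\qquad\alpha(z_j+\tau)\ge1-\eta.$$
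Since $z_j+\tau\le1$, we have $\alpha\ge3/4$. Thus $\hat w$ confines $z_j$ to an interval of length $2\tau+2\eta/\alpha<3n\tau$, which contains only one grid point.

The stored string therefore determines every $z_j$. There are at least $(3n^2\tau)^{-n/4}=(72n^4\lambda)^{-n/8}$ such data sets, which proves the bound. ■
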